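# The Query Cost of Losing Diminishing Returns: Tight Bounds for Maximizing Monotone Submodular Functions on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fast algorithms for maximizing a monotone DR-submodular function on the integer lattice choose multiplicities by binary search. We ask how much of this speed survives when diminishing returns hold only approximately. Consider a monotone lattice submodular function on $n$ elements, with multiplicities at most $B\le 2^n$ and DR ratio at least $\gamma\in[0,1]$. We prove that the query complexity of an $\alpha$-approximation under a cardinality constraint is $\Theta(n)$ for $0<\alpha<1-\mathrm e^{-\gamma}$ and $\Theta(n\log\min\{B,n\})$ for $1-\mathrm e^{-\gamma}<\alpha<1-1/\mathrm e$. Near the optimal ratio, an arbitrarily small fixed violation of diminishing returns therefore costs a full logarithmic factor. Our algorithms are deterministic. The lower bound holds for randomized algorithms with exact answers and infeasible queries.

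**Keywords:** DR-submodular function; lattice submodular function; integer lattice; query complexity; lower bound

**MSC:** 68Q17; 68W25; 90C27

## 1. Introduction

In budget allocation and sensor placement, one must decide how many copies of each element of a ground set $E$ to buy [2,3]. The objective is then defined on a box $\mathbf 0\le\mathbf x\le\mathbf B$ in $\mathbb Z_+^E$. Such a function is *lattice submodular* if

$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y).\tag{1}$$

It has *DR ratio at least $\gamma$* [5] if, for all $\mathbf x\le\mathbf y$ and every unit vector $\chi_e$ with $\mathbf y+\chi_e\le\mathbf B$,

$$f(\mathbf x+\chi_e)-f(\mathbf x)\ge\gamma\,\big(f(\mathbf y+\chi_e)-f(\mathbf y)\big).\tag{2}$$

The case $\gamma=1$ is DR-submodularity, and the case $\gamma=0$ is monotonicity.

Nguyen, Pham, Le and Snášel [1] maximize monotone DR-submodular functions subject to $\|\mathbf x\|_1\le k$. They give each element a geometric grid of $O(\epsilon^{-1}\log B)$ candidate multiplicities, where $B=\|\mathbf B\|_\infty$, and they use this grid in two ways. Their Stepping-Stone algorithm reads all of it. Their StrOpt algorithm runs a binary search on it and pays only about $\log\log B$ queries per element. The search is valid because diminishing returns make the average gain monotone along the grid. This suggests a question:

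*How much of the diminishing return property is needed to avoid reading the whole grid?*

We show that, for ratios approaching $1-1/\mathrm e$, all of it is needed.

**Our contribution.** Let $Q_\gamma(\alpha;n,B)$ be the number of queries needed for an $\alpha$-approximation on monotone functions satisfying (1) and (2). For fixed $\gamma$ and $\alpha$, large $n$, and $2\le B\le2^n$, we prove

$$Q_\gamma(\alpha;n,B)=\begin{cases}\Theta(n),&0<\alpha<1-\mathrm e^{-\gamma},\\[2pt] \Theta(n\log\min\{B,n\}),&1-\mathrm e^{-\gamma}<\alpha<1-1/\mathrm e.\end{cases}\tag{3}$$

Above $1-1/\mathrm e$, exponentially many queries are already needed for set functions [6,7]. The proof of (3) has three parts.

- The main part is an $\Omega(n\log\min\{B,n\})$ lower bound for every $\gamma<1$ and $\alpha>1-\mathrm e^{-\gamma}$ (Theorem 3). To our knowledge, it is the first superlinear query lower bound for cardinality-constrained monotone submodular maximization at a constant ratio below $1-1/\mathrm e$. For general lattice submodular functions, it applies to every positive constant ratio.
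- The GridScan algorithm attains $1-1/\mathrm e-\epsilon$ on every monotone lattice submodular function with $O_\epsilon(n\log\min\{B,n\}+\log B)$ queries (Theorem 2).
- The Fold algorithm attains $1-\mathrm e^{-\gamma}-\epsilon$ with $O_{\gamma,\epsilon}(n)$ queries (Theorem 1). It adapts the linear-query threshold greedy method for set functions, and shows that the threshold in (3) cannot be lowered.

**Table 1.** Bounds under a cardinality constraint, for fixed $\epsilon$ and $\gamma$. Here $\gamma_s$ is the submodularity ratio, and $\tau$ is the largest single-element value divided by the smallest positive marginal gain.

| Reference | Functions | Ratio | Queries |
|---|---|---|---|
| StrOpt [1], given OPT | DR | $1/2-\epsilon$ | $O(n\log\log B)$ |
| StrDRS2 [1] | DR | $1-1/\mathrm e-\epsilon$ | $O(n\log B)$ |
| Kuhnle et al. [5] | (2) | $1-\mathrm e^{-\gamma\gamma_s}-\epsilon$ | $O(n\log^2k)$ |
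| Soma–Yoshida [4], as stated | (1) | $1-1/\mathrm e-\epsilon$ | $O(n\log B\log k\log\tau)$ |
| Fold | (1), (2) | $1-\mathrm e^{-\gamma}-\epsilon$ | $O(n)$ |
| GridScan | (1) | $1-1/\mathrm e-\epsilon$ | $O(n\log\min\{B,n\}+\log B)$ |
| Theorem 3 | (1), (2), $\gamma<1$ | $1-\mathrm e^{-\gamma}+\epsilon$ | $\Omega(n\log\min\{B,n\})$ |

**Organization.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 presents the algorithms, Section 5 proves the lower bound, and Section 6 lists open questions.

## 2. Related Work

Soma et al. [3] obtained the ratio $1-1/\mathrm e$ for monotone lattice submodular functions in pseudo-polynomial time. Soma and Yoshida [4] gave polynomial algorithms for the DR case and stated the bound in Table 1 for the general case. We do not rely on that bound. Algorithm 3 in their arXiv version does not guard against a valuable step that no longer fits: on $f(\mathbf x)=\frac2k[\mathbf x(e_1)\ge1]+[\mathbf x(e_2)\ge k]$, it takes one copy of $e_1$ and ends with value $2/k$. Kuhnle et al. [5] analyzed threshold greedy through the DR ratio, without assuming (1).

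For set functions, Badanidiyuru and Vondrák [8] introduced threshold greedy. Kuhnle [9] and Li et al. [10] made its query count linear by first estimating the optimum. Fold follows this plan, and its grouping of elements is related to the blocks used in [9]. Under a knapsack constraint, Ene and Nguyen [11], building on [8], obtained $1-1/\mathrm e-\epsilon$ with $(1/\epsilon)^{O(1/\epsilon^4)}n\log n$ queries. GridScan uses their scheme: guess the gains of a few valuable items, pack substitutes fractionally, and pack the other items integrally. Our addition is to implement it on the lattice at the cost of a constant number of grid scans.

On the lower-bound side, $\Omega(n)$ queries are necessary for any constant ratio when $k=1$ [9,10]. Peng and Rubinstein [12] proved a near-linear bound for all $k=o(n)$. Jiang et al. [13] recently showed that deterministic algorithms need $\Omega(n^{4/3})$ queries to attain exactly $1-1/\mathrm e$. For set functions, no superlinear bound is possible at a smaller constant ratio [9,10].

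Our hard instances combine the hidden-optimum construction of [6,7] with a sparse detection problem. The lower bounds for adaptive sparse recovery in [14,15] use Gaussian noise. Condition (2) leads us to weights in $[\gamma,1]$, so we need a different argument for bounded noise (Lemma 7).

## 3. Preliminaries

### 3.1. Notation

**Table 2.** Frequently used notation.

| Notation | Description |
|---|---|
| $n$, $B$ | $\lvert E\rvert$ and $\lVert\mathbf B\rVert_\infty$ |
| $M$ | $\max\{2,\min\{B,n\}\}$ |
| $[r]$ | $\{1,\dots,r\}$ |
| $f(\mathbf z\mid\mathbf x)$ | $f(\mathbf x+\mathbf z)-f(\mathbf x)$ |
| $f_{\mathbf x}(\mathbf z)$ | $f(\mathbf x\vee\mathbf z)-f(\mathbf x)$ |
| $\mathbf o$, $\mathrm{OPT}$ | an optimal solution and its value |

### 3.2. Definition

**Definition 1.** The class $\mathcal F_\gamma$ consists of the monotone functions on a box that satisfy $f(\mathbf 0)=0$, (1) and (2). A vector in the box is *feasible* if $\|\mathbf x\|_1\le k$.

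**Definition 2.** $Q_\gamma(\alpha;n,B)$ is the least worst-case expected number of queries of a randomized algorithm that returns a feasible $\mathbf x$ with $\mathbb Ef(\mathbf x)\ge\alpha\,\mathrm{OPT}$. The guarantee must hold for every $k$, every box with $n$ elements and multiplicities at most $B$, and every $f\in\mathcal F_\gamma$. A query returns the exact value of $f$ at any point of the box. The algorithm's decisions may be arbitrary measurable functions of its coins and the answers.

We use the following standard facts. If $f\in\mathcal F_0$, then $f_{\mathbf x}\in\mathcal F_0$, and

$$f_{\mathbf x}(\mathbf z)\ge f_{\mathbf y}(\mathbf z)\quad(\mathbf x\le\mathbf y),\qquad f_{\mathbf x}(\mathbf z\vee\mathbf z')\le f_{\mathbf x}(\mathbf z)+f_{\mathbf x}(\mathbf z').\tag{4}$$

The first inequality follows from monotonicity and (1) applied to $\mathbf x\vee\mathbf z$ and $\mathbf y$. It implies the second. The class $\mathcal F_0$ is closed under averaging. Finally, (1) is equivalent to (2) with $\gamma=1$ restricted to pairs with $\mathbf x(e)=\mathbf y(e)$ [18].

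## 4. Proposed Algorithms

Throughout this section, we truncate the box so that $B\le k$.

### 4.1. Algorithm with Approximation Ratio of $(1-\mathrm e^{-\gamma}-\epsilon)$: Fold

**Algorithm description.** Split $E$ into $\lceil n/2\rceil$ groups $P$ of size at most two. The *folded instance* has one coordinate per group, box $\mathbf B'(P)=\max_{e\in P}\mathbf B(e)$, and budget $k$. Its objective is $f'(\mathbf y)=f(\bar{\mathbf y})$, where $\bar{\mathbf y}(e)=\min\{\mathbf y(P),\mathbf B(e)\}$ for $e\in P$. Fold solves this instance recursively to estimate OPT, and then runs threshold greedy on blocks of copies.

Let $\gamma>0$, $\kappa=(1-\mathrm e^{-\gamma})/2$ and $0<\epsilon\le\kappa/2$.

> **Algorithm 1: Fold**
> 1. If $n=1$, return $\mathbf B$.
> 2. Run Fold on the folded instance to obtain $\mathbf y$. Set $\Gamma\leftarrow f'(\mathbf y)/2$. If $\Gamma=0$, return $\mathbf 0$.
> 3. Set $\mathbf x\leftarrow\mathbf 0$, $\Delta\leftarrow\lceil\epsilon k/n\rceil$ and $\theta\leftarrow2\Gamma/(\kappa k)$.
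> 4. For each $e\in E$: while $d=\min\{\Delta,\mathbf B(e)-\mathbf x(e),k-\|\mathbf x\|_1\}$ is positive and $f(d\chi_e\mid\mathbf x)\ge\theta d$, add $d\chi_e$ to $\mathbf x$.
> 5. If $\|\mathbf x\|_1=k$ or $\theta\le\epsilon\gamma\Gamma/(2k)$, return $\mathbf x$. Otherwise, divide $\theta$ by $1+\epsilon$ and go to line 4.

**Theoretical analysis.** We call one execution of line 4 a pass.

**Lemma 1.** *If $f\in\mathcal F_\gamma$, then $f'\in\mathcal F_\gamma$, and the folded optimum lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$.*

**Proof.** The map $\mathbf y\mapsto\bar{\mathbf y}$ preserves joins and meets, so $f'\in\mathcal F_0$. Let $\mathbf y\le\mathbf y'$. Every coordinate raised by incrementing $\mathbf y'(P)$ is also raised by incrementing $\mathbf y(P)$. Applying (2) to these common unit steps in turn, and monotonicity to any other step, proves (2) for $f'$.

The choice $\mathbf y(P)=\max_{e\in P}\mathbf o(e)$ gives the lower bound. For feasible $\mathbf y$, the vector $\bar{\mathbf y}$ is a join of two feasible vectors, so (4) gives the upper bound. $\square$

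**Lemma 2.** *If a pass with threshold $\theta$ ends with $\|\mathbf x\|_1<k$, then $\mathrm{OPT}-f(\mathbf x)\le(1+\epsilon)\theta k/\gamma$.*

**Proof.** Suppose $\mathbf o(e)>\mathbf x(e)$. The pass rejected a block $d\chi_e$, with $1\le d\le\Delta$, at some vector $\mathbf x'\le\mathbf x$. This block has gain below $\theta d$, so one of its unit steps has gain below $\theta$. By (2), each later unit step in direction $e$ has gain below $\theta/\gamma$. Hence

$$f_{\mathbf x}(\mathbf o(e)\chi_e)\le f_{\mathbf x'}(\mathbf o(e)\chi_e)\le\theta d+(\mathbf o(e)-1)\frac\theta\gamma\le\theta(\Delta-1)+\frac{\theta\,\mathbf o(e)}\gamma .$$

Sum over these elements, using (4) and $n(\Delta-1)\le\epsilon k$. $\square$

**Theorem 1.** *For $f\in\mathcal F_\gamma$, Fold has approximation ratio $1-\mathrm e^{-\gamma}-2\epsilon$ and makes $O(\frac n\epsilon\log\frac1{\epsilon\gamma})$ queries.*

**Proof.** We use induction on $n$. The claimed ratio is at least $\kappa$, so Lemma 1 gives $\Gamma\le\mathrm{OPT}\le2\Gamma/\kappa$.

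Throughout every pass, $\mathrm{OPT}-f(\mathbf x)\le(1+\epsilon)^2\theta k/\gamma$. In the first pass this holds because $\theta k\ge\mathrm{OPT}$, and in later passes it holds by Lemma 2. Each accepted block of size $d$ therefore multiplies $\mathrm{OPT}-f(\mathbf x)$ by at most $\exp(-\gamma d/((1+\epsilon)^2k))$.

If the budget is exhausted, the final gap is at most $\mathrm e^{-\gamma/(1+\epsilon)^2}\mathrm{OPT}\le(\mathrm e^{-\gamma}+2\epsilon)\mathrm{OPT}$. Otherwise, Lemma 2 and line 5 bound it by $\epsilon\,\mathrm{OPT}$.

There are $O(\frac1\epsilon\log\frac1{\epsilon\gamma})$ passes, each with at most $n$ rejections. In total, at most $k/\Delta+n+1=O(n/\epsilon)$ blocks are accepted. The ground sets of all recursive calls have total size $O(n)$. $\square$

### 4.2. Algorithm with Approximation Ratio of $(1-1/\mathrm e-\epsilon)$: GridScan

#### 4.2.1. Subroutines

**Algorithm description.** For $s>0$ and $C>1$, define the grid

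$$I(s,C)=\{\min\{s,B\}\,C^{-j}:0\le j\le\lceil\log_CM\rceil\}.$$

An *offer* of *price* $p\in I(s,C)$ is a vector $\min\{\lfloor p\rfloor,\mathbf B(e)\}\chi_e$. The basic subroutine is one threshold pass over all offers, for a function $h\in\mathcal F_0$ and numbers $V,\theta>0$.

> **Algorithm 2: Sweep$(h,V,\theta,s,C)$**
> 1. Set $\mathbf z\leftarrow\mathbf 0$.
> 2. For each offer $\mathbf u$, of price $p$: if $h_{\mathbf z}(\mathbf u)\ge\theta p$, set $\mathbf z\leftarrow\mathbf z\vee\mathbf u$. Return $\mathbf z$ as soon as $h(\mathbf z)\ge V$.
> 3. Report failure.

**Theoretical analysis.**

**Lemma 3.** *Let $\mathbf w$ be a vector in the box with $\|\mathbf w\|_\infty\le s$.*

*(a) Some join of offers of total price at most $C\|\mathbf w\|_1+s$ dominates $\mathbf w$.*

*(b) Sweep makes $O(n+n\log M/\log C)$ evaluations. If it succeeds, then $\|\mathbf z\|_1\le V/\theta+s$. If it fails, then $h(\mathbf w)<V+\theta(C\|\mathbf w\|_1+s)$.*

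**Proof.** (a) For each $e$ with $\mathbf w(e)>0$, take the least price $p\ge\mathbf w(e)$. Either $p<C\mathbf w(e)$, or $p$ is the smallest price of the grid. In the second case, $p\le\min\{s,B\}/M\le\max\{1,s/n\}$. Thus $p\le C\mathbf w(e)+s/n$ in both cases.

(b) The evaluation count follows from the number of offers. On success, the accepted prices before the last sum to less than $V/\theta$, and the last is at most $s$. On failure, the final $\mathbf z$ satisfies $h(\mathbf z)<V$ and $h_{\mathbf z}(\mathbf u)\le\theta p$ for every offer. Now apply (a) and (4). $\square$

The next lemma applies the estimator of [9,10], which also underlies Stepping-Stone [1], to offers.

**Lemma 4.** *For $f\in\mathcal F_0$, one can find $\Gamma$ with $\Gamma\le\mathrm{OPT}\le16\Gamma$ using $O(n\log M)$ queries.*

**Proof.** Starting from $\mathbf x=\mathbf 0$, scan the offers of $I(k,2)$, and join $\mathbf u$ to $\mathbf x$ whenever $f_{\mathbf x}(\mathbf u)\ge pf(\mathbf x)/k$. At the end, Lemma 3(a) and (4) give $\mathrm{OPT}\le4f(\mathbf x)$.

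It remains to show $f(\mathbf x)\le4\,\mathrm{OPT}$, since we can then take $\Gamma=f(\mathbf x)/4$. If the accepted prices sum to at most $k$, then $\mathbf x$ is feasible. Otherwise, take the shortest suffix of accepted offers with total price at least $k$, and let $\mathbf x'$ be the solution just before it. The acceptance rule gives $f(\mathbf x)-f(\mathbf x')\ge f(\mathbf x')$. The suffix is a join of two feasible vectors, so $f(\mathbf x)-f(\mathbf x')\le2\,\mathrm{OPT}$. These two inequalities give the claim. $\square$

The next bound is that of Gao et al. [16] for finding extrema with unary predicates. We include a proof for the tests available here.

**Lemma 5 (Cheapest).** *Given $h\in\mathcal F_0$ and $v\ge0$, one can find a vector $t\chi_e$ with $h(t\chi_e)\ge v$ and $t$ minimum, or report that none exists, with $O(n+\log B)$ evaluations.*

**Proof.** List the elements with $h(\mathbf B(e)\chi_e)\ge v$, and let $a_e$ be the least multiplicity at which $e$ reaches $v$. One evaluation tests whether $a_e\le t$.

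Maintain a dyadic interval $J$ of integers, initially the smallest root interval $[0,2^d)$ containing $B$. Let $J_i$ be its $i$-th ancestor, where $J_0=J$ and the root is its own parent. We keep three invariants:

- The list contains a minimizer of $a_e$.
- $\min_ea_e\le\max J$.
- The element in position $i=0,1,\dots$ has $a_e\ge\min J_i$.

While at least two elements remain, let $e$ be the last one and apply the first rule that fits.

1. If $a_e\le\min J$, delete the first element and replace $J$ by its parent.
2. If $J$ is a singleton, delete $e$.
3. Move $e$ to the front. Replace $J$ by its lower half if that half contains $a_e$, and by its upper half otherwise.

In rule 1, the deleted element is no better than $e$. In rule 2, $a_e>\max J$. In rules 1 and 3, positions and ancestors shift together. Thus the invariants persist. There are fewer than $n$ deletions, and hence at most $n+d$ halvings. A binary search on the surviving element finishes the task. $\square$

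The last subroutine finds the scale of an unknown budget. It starts with coarse grids and refines them, so that its total cost is that of $O(1)$ fine scans.

**Lemma 6 (Locate).** *Let $h\in\mathcal F_0$, $V>0$ and an integer $m\ge1$ be given. There is a procedure that makes $O(n\log(mM)+\log B)$ evaluations and has the following property. If $b\in[k-mB,k]$ and some $\mathbf w$ satisfies $\|\mathbf w\|_1\le b$ and $h(\mathbf w)\ge2V$, then, without knowing $b$ or $\mathbf w$, it returns $\beta$ and $\mathbf z$ with*

$$0<\beta\le b,\qquad h(\mathbf z)\ge V,\qquad\min\{k,\|\mathbf z\|_1\}\le81\beta.$$

**Proof.** We maintain these conditions with a number $\rho$ in place of 81. By binary search, find the least $t$ for which $\mathbf z=t\mathbf 1\wedge\mathbf B$ has $h(\mathbf z)\ge V$, and report failure if there is none. Under the hypothesis, $1\le t\le\|\mathbf w\|_\infty\le b$. Set $\beta=\max\{t,k-mB\}$ and $\rho=\min\{n,mB+1\}$. The conditions hold because $\|\mathbf z\|_1\le n\beta$ and $k\le(mB+1)\beta$.

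While $\rho>81$, put $C=\rho^{1/4}>3$ and $s=C\beta$, and call Sweep$(h,V,V/(2Cs),s,C)$.

- If it succeeds, replace $\mathbf z$ by its output, which has norm at most $2Cs+s\le C^3\beta$.
- If it fails, then $b>s$, since otherwise Lemma 3(b) would give $h(\mathbf w)<2V$. Replace $\beta$ by $s$.

In both cases, the conditions hold with $\rho$ replaced by $C^3=\rho^{3/4}$. The successive values of $\log C$ form a geometric sequence bounded below by $\log3$. Hence $\sum1/\log C=O(1)$, and there are $O(\log(mM))$ calls. Lemma 3(b) gives the count. $\square$

#### 4.2.2. The GridScan Algorithm

**Algorithm description.** Put $r=\lceil11/\epsilon\rceil$ and $m=r^3$. Order the nonzero vectors $\mathbf o(e)\chi_e$ greedily by marginal gain. Let $\mathbf o_1,\dots,\mathbf o_m$ be the first $m$, padded with zeros if necessary, and put $b=k-\sum_j\|\mathbf o_j\|_1\in[k-mB,k]$.

Each later vector has gain at most $\mathrm{OPT}/m$ over the join of the first $m$. At most $r^2$ of the later vectors have norm above $b/r^2$. Discard those, and let $\mathbf w$ be the join of the other later vectors. Then

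$$\|\mathbf w\|_1\le b,\qquad\|\mathbf w\|_\infty\le b/r^2,\qquad f(\mathbf o_1\vee\dots\vee\mathbf o_m\vee\mathbf w)\ge(1-1/r)\,\mathrm{OPT}.\tag{5}$$

The algorithm maintains a vector $\mathbf y$ and a table of vectors $\mathbf z_{j,t}$ for $j\in[m]$ and $t\in[r]$, all initially zero. For $\pi$ uniform in $[r]^m$, define

$$\mathbf X=\mathbf y\vee\bigvee_{j=1}^m\mathbf z_{j,\pi_j},\qquad h(\cdot)=\mathbb E\,f_{\mathbf X}(\cdot).$$

Both always refer to the current state. We have $h\in\mathcal F_0$, and $h$ can be evaluated exactly with $O(r^m)$ queries.

To *guess* means to branch over all possibilities. A branch is dropped if one of its subroutines fails.

> **Algorithm 3: GridScan**
> 1. Compute $\Gamma$ by Lemma 4, and return $\mathbf 0$ if $\Gamma=0$. Set $V=\Gamma/r$, $\eta=\Gamma/(rm)$, $G=\{0,\eta,2\eta,\dots,16\Gamma\}$, $K=81\cdot17r^2$ and $\hat b=0$.
> 2. Repeat at most $16r+1$ times:
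>    - Guess whether $f_{\mathbf y}(\mathbf w)<2V$. If so, go to line 3.
>    - Run Locate on $f_{\mathbf y}$, $V$ and $m$ to obtain $\beta$ and $\mathbf z$.
>    - Guess whether $b\le K\beta$. If so, guess $\hat b\in[b,(1+1/r)b]$ among the numbers $\beta(1+1/r)^i\le2K\beta$ with $i\ge0$, and go to line 3. Otherwise, set $\mathbf y\leftarrow\mathbf y\vee\mathbf z$.
> 3. For $t=1,\dots,r$:
>    - For $j=1,\dots,m$, guess the largest $v\in G$ with $v\le h(\mathbf o_j)$, and set $\mathbf z_{j,t}\leftarrow\mathrm{Cheapest}(h,v)$.
>    - Guess the largest $W\in G$ with $W\le h(\mathbf w)$. If $\hat b>0$ and $W>0$, join to $\mathbf y$ the output of $\mathrm{Sweep}\big(h,\ (1-\tfrac7r)\tfrac Wr,\ \tfrac{W}{(1+4/r)\hat b},\ \tfrac{\hat b}{r^2},\ 1+\tfrac1r\big)$.
> 4. Return the best feasible realization of $\mathbf X$ over all branches.

**Theoretical analysis.**

**Theorem 2.** *For $f\in\mathcal F_0$ and $\epsilon\in(0,1/2)$, GridScan has approximation ratio $1-1/\mathrm e-\epsilon$ and makes $(1/\epsilon)^{O(1/\epsilon^4)}(n\log M+\log B)$ queries.*

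**Proof.** There are $r^{O(r^4)}$ branches. Each makes $O(rm)$ subroutine calls, so Lemmas 3–6 give the query bound. For the ratio, consider the branch in which all guesses are correct.

*Line 2.* When $b>K\beta$, Lemma 6 gives $\min\{k,\|\mathbf z\|_1\}<b/(17r^2)<k$. Each update therefore adds at most $b/(17r^2)$ to $\|\mathbf y\|_1$ and at least $\Gamma/r$ to $f(\mathbf y)$. After $16r+1$ updates, $\mathbf y$ would be feasible with value above $16\Gamma\ge\mathrm{OPT}$, which is impossible. Thus line 3 starts with $\|\mathbf y\|_1\le b/r$, and one of two cases holds.

*Case 1:* $\hat b=0$ and $f_{\mathbf y}(\mathbf w)\le2\,\mathrm{OPT}/r$.

*Case 2:* $0<b\le\hat b\le(1+1/r)b$.

*Feasibility.* The vector $\mathbf o_j$ is a candidate for Cheapest, so $\|\mathbf z_{j,t}\|_1\le\|\mathbf o_j\|_1$. A call to Sweep in line 3 cannot fail. If it did, (5) and Lemma 3(b) would give

$$h(\mathbf w)<\frac Wr+\frac{1+2/r}{1+4/r}\,W\le W,$$

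contrary to the choice of $W$. The output of the call has norm at most

$$\frac{\hat b}r\Big(\big(1-\tfrac7r\big)\big(1+\tfrac4r\big)+\tfrac1r\Big)\le\frac{\hat b}r\big(1-\tfrac2r\big)\le\frac br\big(1-\tfrac1r\big).$$

After $r$ rounds we have $\|\mathbf y\|_1\le b$, so every realization of $\mathbf X$ is feasible.

*Value.* Let $F_t$ and $h^t$ denote $\mathbb Ef(\mathbf X)$ and $h$ after round $t$. By (4), $h$ can only decrease as the algorithm runs.

Filling $\mathbf z_{j,t}$ changes $\mathbf X$ only when $\pi_j=t$. On that event, $\mathbf X$ previously equaled the join $\mathbf X^-$ that omits row $j$. This join is independent of $\pi_j$ and is at most $\mathbf X$. The resulting increase in $\mathbb Ef(\mathbf X)$ is therefore

$$\tfrac1r\,\mathbb Ef_{\mathbf X^-}(\mathbf z_{j,t})\ge\tfrac vr\ge\tfrac1r\big(h^t(\mathbf o_j)-\eta\big).$$

The last step of the round adds at least $\frac1r(h^t(\mathbf w)-8\,\mathrm{OPT}/r)$. In Case 1, this quantity is negative. In Case 2, the step adds at least $(1-7/r)W/r$, and $h^t(\mathbf w)-\eta\le W\le\mathrm{OPT}$.

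By (4) and (5), $\sum_jh^t(\mathbf o_j)+h^t(\mathbf w)\ge(1-1/r)\mathrm{OPT}-F_t$. Since $m\eta\le\mathrm{OPT}/r$, summing the increases gives

$$F_t-F_{t-1}\ge\tfrac1r\big((1-10/r)\,\mathrm{OPT}-F_t\big).$$

It follows that

$$F_r\ge\big(1-(1+1/r)^{-r}\big)(1-10/r)\,\mathrm{OPT}\ge(1-1/\mathrm e-11/r)\,\mathrm{OPT}.$$

Some realization of $\mathbf X$ has value at least $F_r$. $\square$

## 5. Lower Bound

We divide the copies of each element into segments of geometrically growing length, and give a few random segments a higher weight. Every scale carries an equal share of the planted solution, so an algorithm cannot ignore many scales. Testing the segments one by one takes $\Theta(n\log M)$ queries. The difficulty is that one query can involve many segments and returns an exact real number. We first show that bounded random noise makes such group tests useless, up to a constant factor.

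### 5.1. Linear Queries under Bounded Noise

Let $\varphi(t)=\frac{315}{256}\max\{1-t^2,0\}^4$, a probability density supported on $[-1,1]$. For a vector $\xi$, write $\varphi(\xi)=\prod_j\varphi(\xi_j)$.

**Lemma 7.** *Consider a deterministic procedure that makes at most $q$ adaptive queries $\langle a,\xi\rangle$ to an input $\xi\in\mathbb R^N$, with the vectors $a$ taken from a finite set. Let $T(\xi)$ be its transcript. For $\xi$ with density $\varphi$ and for $\mu>0$, let $\delta_i$ be the total variation distance between $T(\xi)$ and $T(\xi+\mu\chi_i)$. Then*

$$\frac1N\sum_{i=1}^N\delta_i\le8\mu\,(q/N)^{1/4}.$$

**Proof.** Let $P(\xi)$ be the orthogonal projection onto the span of the queries made on input $\xi$. Adding a vector in $\ker P(\xi)$ to $\xi$ changes no answer, so it changes neither $T$ nor $P$.

*Step 1: only the projected shift matters.* Fix $d=\mu\chi_i$ and define $\Lambda(\xi)=\xi+d-P(\xi)d$. The map $P$ takes finitely many values. On each of its level sets, $\Lambda$ is a translation that maps the level set onto itself. Thus $\Lambda$ is a bijection that preserves both Lebesgue measure and $T$. For every bounded measurable $\phi$, the substitution $z=\Lambda(\xi)$ gives

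$$\mathbb E\,\phi(T(\xi+d))=\int\phi(T(z))\,\varphi(z-d)\,dz=\int\phi(T(\xi))\,\varphi(\xi-P(\xi)d)\,d\xi .$$

The same identity holds for $-d$. Taking $\phi=1$ shows that both functions $\varphi_\pm(\xi)=\varphi(\xi\mp P(\xi)d)$ are probability densities. The identity also shows that $\delta_i$ is at most the total variation distance between $\varphi$ and $\varphi_+$.

*Step 2: using both signs cancels the first-order term.* For $|t|<1$, put $H(t)=4/(1-|t|)^2$. If $|u|<1-|t|$, then

$$\frac{\sqrt{\varphi(t+u)\varphi(t-u)}}{\varphi(t)}=\Big(1-\frac{u^2}{(1-t)^2}\Big)^2\Big(1-\frac{u^2}{(1+t)^2}\Big)^2\ge1-H(t)u^2 .$$

For all other $u$, the last expression is negative, so it still bounds the first from below. Multiplying over the coordinates gives, on $(-1,1)^N$,

$$\sqrt{\varphi_+\varphi_-}\ge\varphi\cdot\max\{1-Z_i,0\},\qquad Z_i=\mu^2\sum_jH(\xi_j)\,P(\xi)_{ji}^2 .$$

By the AM–GM inequality,

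$$\sqrt{\varphi\varphi_+}+\sqrt{\varphi\varphi_-}\ge2\sqrt\varphi\,(\varphi_+\varphi_-)^{1/4}\ge2\varphi\,(1-Z_i).$$

Since $\int\sqrt{\varphi\varphi_-}\le1$, we obtain $\int\sqrt{\varphi\varphi_+}\ge1-2\,\mathbb EZ_i$. The standard Hellinger bound on total variation now gives

$$\delta_i\le\Big(2-2\int\sqrt{\varphi\varphi_+}\Big)^{1/2}\le2\sqrt{\mathbb EZ_i}.$$

*Step 3: averaging.* An orthogonal projection of rank at most $q$ satisfies $\sum_iP_{ji}^2=P_{jj}$ and $\sum_jP_{jj}^2\le q$. Therefore

$$\sum_iZ_i=\mu^2\sum_jH(\xi_j)P_{jj}\le\mu^2\sqrt q\,\Big(\sum_jH(\xi_j)^2\Big)^{1/2}.$$

We have $\mathbb EH(\xi_j)^2=\frac{315}8\int_0^1(1+t)^4\,dt<256$. By Jensen's inequality, $\sum_i\mathbb EZ_i\le16\mu^2\sqrt{qN}$. Averaging the bound of Step 2 and using concavity of the square root proves the lemma. $\square$

### 5.2. The Hard Instances

Fix $\gamma\in(0,1)$ and $0<\epsilon<(1-\gamma)/10$. Given $n$ and the bound $B$ on multiplicities, set

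$$R=\lceil2/\epsilon\rceil,\quad L=\lfloor\tfrac13\log_RM\rfloor,\quad N=nL,\quad k=\lfloor\sqrt n\rfloor,\quad A=\lceil\gamma^{-1}\ln(1/\epsilon)\rceil .$$

Assume that $L\ge1$ and that $n$ is large in terms of $\gamma$ and $\epsilon$. Each element has $R^L\le\min\{B,n^{1/3}\}$ copies.

**Segments.** Segment $(e,1)$ consists of copies $1,\dots,R$ of $e$. For $2\le j\le L$, segment $(e,j)$ consists of copies $R^{j-1}+1,\dots,R^j$. For a segment $i=(e,j)$, put $t_i=R^j$, and let $c_i(\mathbf x)$ count its copies among the first $\mathbf x(e)$ copies of $e$.

**Weights.** Independently for all $N$ segments, draw $\xi_i$ with density $\varphi$ and an independent bit $\sigma_i$ with

$$\Pr[\sigma_i=1]=p_i=\frac{(1-\epsilon)k}{Nt_i}\le n^{-1/2}.$$

Segment $i$ and its copies are *planted* if $\sigma_i=1$. Every copy in segment $i$ has weight

$$\omega_i=\gamma+\epsilon(1+\xi_i+\mu\sigma_i),\qquad\mu=(1-\gamma-2\epsilon)/\epsilon .$$

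Unplanted weights lie in $[\gamma,\gamma+2\epsilon]$, and planted weights lie in the disjoint interval $[1-2\epsilon,1]$.

**Objective.** Let $\mathbf g(e)$ be the index of the last planted copy of $e$, or zero if there is none. Define

$$\ell(\mathbf x)=\frac1k\sum_i\omega_ic_i(\mathbf x),\qquad u(\mathbf x)=\ell(\mathbf x\wedge\mathbf g),\qquad v(\mathbf x)=\ell(\mathbf x)-u(\mathbf x).$$

Put $\psi(u)=\mathrm e^{-u}$ for $u\le\epsilon$, and $\psi(u)=\mathrm e^{-\epsilon}\max\{1+\epsilon-u,0\}$ for $u\ge\epsilon$. The objective $f$ and a reference function $\tilde f$ are

$$f(\mathbf x)=1-\max\{\psi(u(\mathbf x))\,\mathrm e^{-v(\mathbf x)},\epsilon\},\qquad\tilde f(\mathbf x)=1-\max\{\mathrm e^{-\ell(\mathbf x)},\epsilon\}.$$

**Lemma 8.** *Both $f$ and $\tilde f$ belong to $\mathcal F_\gamma$.*

**Proof.** Clearly $f(\mathbf 0)=0$. The function $\psi$ is convex and nonincreasing, and its right derivative satisfies $-\psi'\ge\psi\ge0$.

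As a function of $(u,v)$, the objective grows at rate $D_1=-\psi'(u)\mathrm e^{-v}$ in $u$ and at rate $D_2=\psi(u)\mathrm e^{-v}$ in $v$, wherever $\psi(u)\mathrm e^{-v}>\epsilon$. Elsewhere, both rates are zero. Thus $D_1\ge D_2\ge0$, and both rates are nonincreasing in both variables.

Adding $\chi_e$ to $\mathbf x$ moves $(u,v)$ by $\omega/k$, where $\omega\in[\gamma,1]$ is the weight of the new copy. The move is along the $u$-axis if $\mathbf x(e)<\mathbf g(e)$, and along the $v$-axis otherwise. The gain is $\omega/k$ times the mean rate along the move. In particular, $f$ is monotone. Now let $\mathbf x\le\mathbf y$.

*Case 1: $\mathbf x(e)=\mathbf y(e)$.* The two moves have the same direction and length, and the move from $\mathbf y$ starts at a coordinate-wise larger point. Hence $f(\chi_e\mid\mathbf x)\ge f(\chi_e\mid\mathbf y)$. This proves (1), and also (2) for such pairs.

*Case 2: $\mathbf x(e)<\mathbf y(e)$.* Since $\mathbf x+\chi_e\le\mathbf y$, every point of the first move lies below every point of the second. If the second move is along the $u$-axis, then so is the first. The first mean rate is therefore at least the second. The first weight is at least $\gamma$ times the second, which proves (2).

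The function $\tilde f$ is the same construction with $\mathbf g$ replaced by $\mathbf 0$. $\square$

Let $S(\mathbf x)=\sum_i\sigma_ic_i(\mathbf x)$ be the number of planted copies in $\mathbf x$. Call $\mathbf x$ *revealing* if $\|\mathbf x\|_1\le Ak$ and $S(\mathbf x)>\epsilon k/2$.

**Lemma 9.** *With probability at least $1-\epsilon$, all of the following hold.*

*(a) $\mathrm{OPT}\ge1-6\epsilon$.*

*(b) Every non-revealing $\mathbf x$ satisfies $f(\mathbf x)=\tilde f(\mathbf x)$.*

*(c) Every feasible non-revealing $\mathbf x$ satisfies $f(\mathbf x)\le1-\mathrm e^{-\gamma}+3\epsilon$.*

**Proof.** The sum $U=\sum_i\sigma_it_i$ has mean $(1-\epsilon)k$ and variance at most $n^{1/3}k$. By Chebyshev's inequality, $(1-2\epsilon)k\le U\le k$ with probability at least $1-\epsilon$. Assume this event.

(a) We have $\|\mathbf g\|_1\le U\le k$. The vector $\mathbf g$ contains every planted segment, and segment $i$ has at least $(1-1/R)t_i$ copies. Hence $u(\mathbf g)\ge(1-2\epsilon)^2(1-1/R)\ge1-5\epsilon$. This gives $\psi(u(\mathbf g))\le6\epsilon$ and $f(\mathbf g)\ge1-6\epsilon$.

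(b) If $\|\mathbf x\|_1>Ak$, then $\ell(\mathbf x)\ge\ln(1/\epsilon)$. Since $\psi(u)\le\mathrm e^{-u}$, both functions equal $1-\epsilon$. Otherwise, $S(\mathbf x)\le\epsilon k/2$. Every unplanted copy in $\mathbf g$ precedes the last planted segment of its element, so there are at most $U/R\le\epsilon k/2$ such copies. Thus $u(\mathbf x)\le\epsilon$, and again $f(\mathbf x)=\tilde f(\mathbf x)$.

(c) Here $\ell(\mathbf x)\le\gamma+2\epsilon+S(\mathbf x)/k\le\gamma+3\epsilon$. Apply (b). $\square$

### 5.3. Theoretical Analysis

**Lemma 10.** *If a randomized procedure makes at most $q$ queries to $\ell$ and returns $\hat{\mathbf x}$ with $\|\hat{\mathbf x}\|_1\le Ak$, then*

$$\mathbb E\,S(\hat{\mathbf x})\le k\big(2An^{-1/2}+16\mu(q/N)^{1/4}\big).$$

**Proof.** Fix the coins. A query $\ell(\mathbf x)$ is equivalent to the linear query $(c_i(\mathbf x))_i$ applied to $\zeta=\xi+\mu\sigma$. Extend the procedure to all $\zeta\in\mathbb R^N$ by returning $\mathbf 0$ whenever it would violate its query or norm bound. Write $c_i[\zeta]\in[0,t_i]$ for the value of $c_i(\hat{\mathbf x})$ on input $\zeta$.

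For each fixed $\sigma$, apply Lemma 7 to the run as a function of $\xi$, and call the resulting distances $\delta_i(\sigma)$. By independence of the bits,

$$\mathbb E\big[\sigma_i\,c_i[\zeta]\big]=\frac{p_i}{1-p_i}\,\mathbb E\big[(1-\sigma_i)\,c_i[\zeta+\mu\chi_i]\big]\le2p_i\big(\mathbb E\,c_i[\zeta]+t_i\,\mathbb E\,\delta_i(\sigma)\big).$$

Sum over $i$, using $p_i\le n^{-1/2}$, $\sum_ic_i[\zeta]\le Ak$, $p_it_i\le k/N$ and Lemma 7. $\square$

Lemma 10 controls one vector, but we must exclude revealing vectors among all the queries. A union bound would lose too much. We use instead the median elimination theorem of Even-Dar, Mannor and Mansour [17]: *given $q$ Bernoulli sources and $\delta\in(0,1)$, a fixed number $O(q/\delta^2)$ of adaptive samples suffices to select, with probability at least $1/2$, a source whose mean is within $\delta$ of the largest.*

**Lemma 11.** *There is $c=c(\gamma,\epsilon)>0$ such that, for large $n$, a procedure making at most $cN$ queries to $\ell$ queries a revealing vector with probability at most $\epsilon$.*

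**Proof.** Let $\lambda$ be this probability. After the procedure ends, associate a source with $\mathbf 0$ and with each queried vector $\mathbf x$ of norm at most $Ak$.

To sample the source of $\mathbf x$, choose a uniform integer in $[Ak]$. If it exceeds $\|\mathbf x\|_1$, output 0. Otherwise, it names a copy in $\mathbf x$, and we output 1 exactly when that copy is planted. Two queries to $\ell$ determine the weight of the copy, and hence whether it is planted. The mean of the source is $S(\mathbf x)/(Ak)$.

Run median elimination with $\delta=\epsilon/(4A)$, and return the selected vector $\hat{\mathbf x}$. The total number of queries is at most $K'cN$, where $K'$ depends only on $\gamma$ and $\epsilon$.

If some original query was revealing, then $S(\hat{\mathbf x})\ge\epsilon k/4$ with conditional probability at least $1/2$. Lemma 10 therefore gives

$$\lambda\epsilon/8\le2An^{-1/2}+16\mu(K'c)^{1/4}.$$

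For small $c$ and large $n$, this implies $\lambda\le\epsilon$. $\square$

**Theorem 3.** *Fix $\gamma\in[0,1)$ and $\alpha\in(1-\mathrm e^{-\gamma},1]$. For all sufficiently large $n$ and all $B\ge2$,*

$$Q_\gamma(\alpha;n,B)=\Omega(n\log\min\{B,n\}).$$

**Proof.** Since $\mathcal F_\gamma\subseteq\mathcal F_0$, the case $\gamma=0$ follows from that of a sufficiently small positive $\gamma$. So assume $\gamma>0$.

Stopping an algorithm after $1/\delta$ times its expected query bound loses at most $\delta$ in the ratio. After slightly decreasing $\alpha$, we may therefore assume a worst-case query bound. Choose $\epsilon<(1-\gamma)/10$ with

$$\alpha(1-7\epsilon)>1-\mathrm e^{-\gamma}+5\epsilon .\tag{6}$$

*Case 1: $L=0$.* Then $\log M=O(1)$, and the $\Omega(n)$ bound of [9,10] suffices. We recall its proof, which works for every $\gamma\le1$ and $\alpha>0$. Take $\mathbf B=\mathbf 1$, $k=1$, $C=\lceil2/\alpha\rceil$ and $f(\mathbf x)=\min\{C,\|\mathbf x\|_1+C\mathbf x(e^*)\}$, with $e^*$ uniform in $E$. At any fixed point, $f$ differs from $\min\{C,\|\mathbf x\|_1\}$ with probability at most $C/n$. Hence $q$ queries give ratio at most $1/C+(q+1)C/n$, which forces $q=\Omega(n)$.

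*Case 2: $L\ge1$.* Suppose an $\alpha$-approximation algorithm makes at most $cN-1$ queries. Let it also query its output, and run it on $\tilde f$. Each answer can be computed from one query to $\ell$.

By Lemmas 9 and 11, with probability at least $1-2\epsilon$, the conclusions of Lemma 9 hold and no query is revealing. On this event, the run on $f$ with the same coins is identical, and its output has value at most $1-\mathrm e^{-\gamma}+3\epsilon$. Since $f\le1$, the expected output value on $f$ is at most $1-\mathrm e^{-\gamma}+5\epsilon$.

On the other hand, Lemma 8 and the approximation guarantee make this expectation at least $\alpha\,\mathbb E\,\mathrm{OPT}\ge\alpha(1-7\epsilon)$. This contradicts (6). Finally, $N=nL=\Omega(n\log M)$. $\square$

**Corollary 1.** *Equation (3) holds, and its upper bounds are attained by deterministic algorithms. Moreover, for fixed $1/2<\alpha<1-1/\mathrm e$, large $n$ and every $B\ge2$,*

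$$Q_0(\alpha;n,B)=\Theta(n\log\min\{B,n\}+\log B).$$

**Proof.** The first line of (3) follows from Theorem 1 and the bound recalled in Case 1 above. The second follows from Theorems 2 and 3, because $\log B=O(n)$.

It remains to justify the additive $\log B$. Take $k=B$ and $f(\mathbf x)=[\mathbf x(e_1)\ge a]+[\mathbf x(e_2)\ge B-a]$, with $a$ uniform in $[B-1]$. This function is separable and monotone, so it belongs to $\mathcal F_0$. Exactly one feasible vector has value 2, and that vector determines $a$. For fixed coins, $q$ queries produce at most $3^q$ transcripts. The expected value is therefore at most $1+3^q/(B-1)$, and a fixed ratio above $1/2$ requires $q\ge\log_3B-O(1)$. $\square$

**Remark 1.** Theorem 3 applies to streaming algorithms with any number of passes and any amount of memory. It also applies when OPT is supplied up to a small fixed relative error, because $1-6\epsilon\le\mathrm{OPT}\le1$ on the event of Lemma 9. In particular, for $\gamma<\ln2$ and $B\le n$, any analogue of StrOpt with ratio close to $1/2$ needs $\Omega(\log B)$ queries per element on average, compared with $O(\log\log B)$ in [1].

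## 6. Conclusions and Future Work

We determined the query complexity of cardinality-constrained monotone lattice submodular maximization on both sides of the threshold $1-\mathrm e^{-\gamma}$. Below it, multiplicities cost only a constant factor. Above it, an algorithm must pay, up to a constant factor, for reading a geometric grid of multiplicities for every element.

Our bounds are tight in $n$ and $B$ for fixed $\alpha$ and $\gamma$. They do not settle the boundary ratios $1-\mathrm e^{-\gamma}$ and $1-1/\mathrm e$. GridScan is also impractical because of its dependence on $\epsilon$. Two further questions are the correct dependence on the distance $\alpha-(1-\mathrm e^{-\gamma})$, and the location of the corresponding threshold for one-pass algorithms with small memory.
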